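# Ergodicity of Nondegenerate Polynomial Systems with Gaussian Noise under Information Constraints: Finite Capacity Forces a Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which nonlinear stochastic systems can be made asymptotically ergodic over a noiseless channel with a finite alphabet. We treat fully actuated discrete-time systems in $\mathbb R^N$ with additive nondegenerate Gaussian noise, whose dynamics is a polynomial map with Jacobian determinant not identically zero. In the literature, a splitting of the state has served to sharpen lower bounds on capacity. We show that it decides whether any capacity is enough. Some finite alphabet suffices at some noise level if and only if a polynomial change of coordinates turns the system into a cascade of blocks, each affine in its own variables. This happens exactly when the noisy iterates have zero algebraic entropy. Otherwise the state almost surely diverges doubly exponentially under every policy. For systems that split, we give a coordinate-free lower bound on capacity which holds at every noise level and is sharp in the small-noise limit. For the others, we allow growing alphabets and show that the algebraic entropy is the critical growth exponent of the number of bits per step.

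## I. INTRODUCTION

A central question in control under communication constraints is how many bits per time step are needed to stabilize a noisy plant. For linear plants the answer is the log-sum of the unstable eigenvalues. For nonlinear plants with unbounded noise several lower bounds are known, but beyond globally Lipschitz plants and special models, little is known even about when the answer is finite. We address this question for the system

$$x_{t+1}=f(x_t)+u_t+\sigma w_t, \tag{1}$$

where $f:\mathbb R^N\to\mathbb R^N$ is polynomial with $\det Df\not\equiv0$, $u_t\in\mathbb R^N$ is the control, $(w_t)$ is i.i.d. nondegenerate Gaussian noise, and $\sigma>0$.

The loop is closed over a channel with finite alphabet $\mathcal M$ and capacity $C=\log_2|\mathcal M|$. A *policy* chooses a symbol $q_t\in\mathcal M$ as a Borel function of $x_0,\dots,x_t$, and the control $u_t$ as a function of $q_0,\dots,q_t$. Policies may vary with time, and neither their memory nor the size of the controls is limited.

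We characterize the maps $f$ for which some finite capacity suffices at some noise level. For these maps we find the critical capacity in the small-noise limit. For all others we find the exponential rate at which the capacity would have to grow with time.

### A. Notation

Logarithms are to base 2, $|\cdot|$ is the Euclidean norm or cardinality, and $\theta$ is the left shift. The letters $K$ and $c$ denote positive constants that may change from line to line.

For a square matrix $A$ with eigenvalues $\alpha_i$ and singular values $s_i$, put

$$\mathsf M(A)=\prod_i\max(1,|\alpha_i|),\qquad \mathsf S(A)=\prod_i\max(1,s_i).$$

Since $\mathsf S(A)=\max_{k\ge0}\|\wedge^kA\|$, the function $\mathsf S$ is submultiplicative, $\mathsf M\le\mathsf S$, and $\mathsf S(A^l)^{1/l}\to\mathsf M(A)$.

The degree of a polynomial $P$ *along* a subspace $E$ is the largest degree of its restrictions to translates of $E$. We write $\deg_eP$ for the degree along $\mathbb Re$, and $\partial_e$ for the derivative in the direction $e$.

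### B. Asymptotic Ergodicity

**Definition 1** ([5]). A process with law $\mu$ on $(\mathbb R^N)^{\mathbb N}$ is *asymptotically mean stationary* (AMS) if there is a probability measure $Q$ such that $\frac1T\sum_{t<T}\mu(\theta^{-t}A)\to Q(A)$ for every Borel set $A$. It is *AMS ergodic* if, in addition, $Q$ is ergodic.

We call (1) *stabilizable* if some policy makes $(x_t)$ AMS ergodic. We also write $Q$ for its one-time marginal. The measures $\mu$ and $Q$ agree on shift-invariant sets, and $Q$ is stationary. Hence a process with $\mathbb P(|x_t|\to\infty)>0$ is not AMS.

### C. Problem Motivation

Under technical assumptions, [2] and [3] show that a stabilizing policy must satisfy

$$\int\log|\det Df(x)|\,dQ(x)\le C. \tag{2}$$

Garcia, Kawan and Yüksel [1] refine (2) by splitting off a stable component, and they ask what nonlinear changes of coordinates can contribute. These bounds presuppose that a stabilizing policy exists. The following examples, whose conclusions come from our theorems, show how much depends on that point.

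**Example 1.** The nonlinear map that motivates [1] is $f(x,y)=((x^3+x)(1+y^2),\,y/2)$. With noise as in (1), no finite capacity stabilizes it, however small $\sigma$ is. For $f(x,y)=(2x(1+y^2),\,y/2)$, which also grows superlinearly, some finite capacity suffices for every $\sigma$. Three symbols suffice when $\sigma$ is small.

**Example 2.** Let $A(z_1,z_2)=(2z_2,2z_1)$, $\phi_k(x,y)=(x,y+x^k)$ and $f_k=\phi_k^{-1}\circ A\circ\phi_k$. The maps $f_2$ and $f_3$ are conjugate to the same linear map, and the left side of (2) equals 2 for both. In the coordinates $z=\phi_k(x,y)$, translation by $(v_1,v_2)$ becomes

$$z\mapsto\big(z_1+v_1,\ z_2+v_2+(z_1+v_1)^k-z_1^k\big).$$

For $k=2$ this is affine, and every capacity above 2 bits suffices for small noise. Linear coordinates do not reveal this structure, since $Df_2(0,0)$ and $Df_2(0,1)$ have no common eigenvector. For $k=3$ the degree doubles with each noisy step, and no finite capacity suffices.

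## II. LITERATURE REVIEW AND INFORMATION REQUIREMENTS FOR POLYNOMIAL SYSTEMS

The linear data-rate theorem is proved in [6] and [7], among other places. With unbounded noise and a fixed alphabet, stabilizing schemes use the zooming quantizers of Brockett and Liberzon [8]; see [9] and [10]. Kostina, Peres, Ranade and Sellke [11] show that finitely many bits can also stabilize a scalar linear plant with an unbounded i.i.d. gain. Our policies are of the same zooming type.

For deterministic nonlinear systems, eigenvalue formulas at equilibria and periodic orbits appear in [12], [13] and [14]. They are the model for the quantity $h(f)$ below. De Persis [15] uses triangular structure to stabilize feedforward systems with few bits.

For stochastic nonlinear systems, the closest works are [1]–[4]. We take from [1], [3] and [4] the method of counting control sequences and comparing volumes. Yüksel [2] also constructs a stabilizing policy for Gaussian noise under a global Lipschitz-type condition. Atay, Chandrasekaran and Kostina [16] relate the expected length of variable-length codes to directed information for general nonlinear plants. The obstruction found here concerns bounded codeword lengths and does not apply to expected lengths. Polynomial growth also limits adaptive control [17], where the cause is an unknown parameter.

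The exponential growth rate of the degrees of iterates is the algebraic entropy of Bellon and Viallet [18]. Friedland and Milnor [19] show that a polynomial automorphism of the complex plane either is conjugate to a triangular one or has exponential degree growth. We insert arbitrary translations between the iterates and obtain a dichotomy in every dimension. Automorphisms that conjugate translations to affine maps, as $\phi_2$ does, occur in the work of Edo and Lewis [20]. Nevanlinna theory was applied to discrete dynamics in [21], and our estimate (8) is an elementary analogue of its lemma on the logarithmic derivative.

To our knowledge, no earlier work characterizes finite-capacity stabilizability of polynomial systems or relates it to degree growth.

## III. RESULTS

We assume the following throughout.

- (i) The map $f$ is polynomial of degree $d$, and $\det Df\not\equiv0$. The latter holds, for example, if $f$ is injective.
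- (ii) The $w_t$ are i.i.d. centered Gaussian vectors with positive definite covariance.
- (iii) The initial state $x_0$ is independent of the noise. Its law is arbitrary.

For a vector divided into blocks $z=(z^1,\dots,z^r)$, write $z^{<b}=(z^1,\dots,z^{b-1})$.

**Definition 2.** The map $f$ *splits* if there are a polynomial bijection $\phi$ of $\mathbb R^N$ with polynomial inverse and a division into blocks such that, for all $z,v\in\mathbb R^N$, block $b$ of $\phi(f(\phi^{-1}(z))+v)$ has the form

$$A_b(z^{<b},v)\,z^b+\psi_b(z^{<b},v). \tag{3}$$

It *splits in linear coordinates* if $\phi$ can be taken linear.

Define the noisy iterates by $F_0=x$ and $F_{n+1}=f(F_n)+v_n$, where $v_0,v_1,\dots$ are vectors of indeterminates. Let $d_n$ be the degree of $F_n$ in $x$. This sequence is submultiplicative. Put

$$\lambda(f)=\lim_{n\to\infty}d_n^{1/n},\qquad h(f)=\inf_{n\ge1}\ \inf_{\bar x_0,\dots,\bar x_{n-1}\in\mathbb R^N}\frac1n\log\mathsf M\big(Df(\bar x_{n-1})\cdots Df(\bar x_0)\big).$$

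We call $\log\lambda(f)$ the algebraic entropy of (1).

**Theorem 1.** *Under (i)–(iii), the following are equivalent.*

- *(a) System (1) is stabilizable for some $\sigma>0$ and some finite alphabet.*
- *(b) $\lambda(f)=1$.*
- *(c) $f$ splits.*

*If they fail, then for every $\sigma>0$, every finite alphabet and every policy,*

$$\liminf_{t\to\infty}\frac1t\log\log|x_t|\ \ge\ \log\lambda(f)>0\qquad\text{almost surely.} \tag{4}$$

**Theorem 2.** *Assume (i)–(iii) and that $f$ splits.*

- *(a) If $C<h(f)$, then $|x_t|\to\infty$ almost surely, for every $\sigma>0$ and every policy.*
- *(b) If $C>h(f)$, then (1) is stabilizable for all sufficiently small $\sigma>0$.*
- *(c) If $f$ splits in linear coordinates with constant matrices $A_b$, then $h(f)=\sum_b\log\mathsf M(A_b)$, and $C>h(f)$ suffices for every $\sigma>0$.*
- *(d) If $f$ splits in linear coordinates, then for every $\sigma>0$ some finite alphabet suffices.*

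**Theorem 3.** *Assume (i)–(iii), let $\sigma>0$, and suppose that $f$ does not split. Allow an alphabet $\mathcal M_t$ that depends on time, and put $C_t=\log|\mathcal M_t|$. System (1) is stabilizable if $\liminf C_t^{1/t}>\lambda(f)$. It is not stabilizable if $\limsup C_t^{1/t}<\lambda(f)$.*

**Remark 1.** Every tuple $(\bar x_0,\dots,\bar x_{n-1})$ is a periodic orbit of the noise-free system under suitable controls. So $h(f)$ depends only on eigenvalues of periodic orbits, and no smooth change of coordinates of the control system alters it. For systems that split, Theorem 2 shows that it is the best lower bound valid at all noise levels, in any coordinates.

**Remark 2.** The negative statements use only the number of control sequences that a policy can produce. They remain true when $u_t$ is replaced by $Bu_t$. They also hold for noisy channels, with $\mathcal M$ the output alphabet.

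**Remark 3.** Theorem 2 of [1] is stated for principal minors of $Df$ that are bounded away from zero, with no triangularity assumption. Some such assumption, which the examples of [1] satisfy, is needed. The matrix $\begin{pmatrix}9/2&-4\\4&-7/2\end{pmatrix}$ has the double eigenvalue $1/2$, so its linear system is AMS ergodic at capacity zero. Yet it has the principal minor $9/2$. Remark 4 gives a bound of this type for every system that splits.

## IV. PROOFS

The main step concerns a block whose degrees are unbounded. We show that one large noise value makes the derivative of the state with respect to the noise grow doubly exponentially, simultaneously for all control sequences the policy can produce. An argument with algebraic groups then turns bounded degrees into a splitting. Finally, we stabilize cascades by comparing the quantizer scales with a chain of queues.

### A. Blocks and Degrees

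Take a maximal chain of subspaces invariant under all the matrices $Df(x)$. In linear coordinates adapted to it, $x=(x^1,\dots,x^r)$ and $f^b$ depends only on $x^1,\dots,x^b$. For each $b$, the matrices $D_bf(x)=\partial f^b/\partial x^b$ are *irreducible*: they have no common invariant subspace other than zero and the whole space. Linear changes of coordinates preserve (i)–(iii), so we work in these coordinates.

Let $d_{n,b}$ be the degree of $F_n^b$ in $x^b$. Since $\det D_bf\not\equiv0$, we have $d_{n,b}\ge1$. By submultiplicativity, $\lambda_b=\lim_nd_{n,b}^{1/n}$ exists and $d_{n,b}\ge\lambda_b^n$. We abbreviate $\lambda=\lambda(f)$.

**Lemma 1.**

- *(a) $\lambda=\max_b\lambda_b$.*
- *(b) If $f$ splits, then $\lambda=1$.*
- *(c) Almost surely on the event that $u_t=0$ for all large $t$, we have $\limsup(\log(2+|x_t|))^{1/t}\le\lambda$.*

*Proof.* Let $\tilde d_{n,b}$ be the degree of $F_n^b$ in all of $x$. Separating the last $k$ steps gives

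$$\tilde d_{n+k,b}\le d_{k,b}\,\tilde d_{n,b}+d_k\max_{b'<b}\tilde d_{n,b'}.$$

Induction on $b$, along multiples of $k$, yields $\lambda\le\max_bd_{k,b}^{1/k}$. Letting $k\to\infty$ proves (a), since the reverse inequality is clear.

In the coordinates of (3), the same recursion holds with $k=1$ and first coefficient 1. So the degrees grow polynomially there. Conjugation by $\phi$ changes degrees by bounded factors, which proves (b).

Almost surely $|w_t|\le t$ for large $t$. On the event in (c) we then have $\log(2+|x_{t+k}|)\le d_k\log(2+|x_t|)+K\log t$ for each fixed $k$ and large $t$. The upper limit is therefore at most $d_k^{1/k}$ for every $k$. ∎

Fix a block $b$, of dimension $m$. Write $\xi=x^b$, $y=x^{<b}$, $g_y(\xi)=f^b(y,\xi)$ and $G_n(\xi;y,v)=F_n^b$. The next lemma says that every direction sees a fixed fraction of the degree.

**Lemma 2.** *For all $n\ge1$ and all nonzero $e\in\mathbb R^m$, $\ \deg_eG_n\ge d_{n,b}/(md^{2m})$.*

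*Proof.* Fix $y_0,\xi_0$ and put $A=Dg_{y_0}(\xi_0)$. The curve $\gamma(s)=g_{y_0}(\xi_0+se)-g_{y_0}(\xi_0)$ has degree at most $d$, with $\gamma(0)=0$ and $\gamma'(0)=Ae$.

Let $k=\deg_eG_{n+1}$, so that $k\le d\deg_eG_n$. Because $v_0$ is arbitrary, the polynomial $s\mapsto G_n(\xi+\gamma(s);y,v)$ has degree at most $k$ for all $\xi,y,v$. Hence

$$G_n\big(\xi+\gamma(s_1)+\dots+\gamma(s_d);\,y,v\big)$$

has degree at most $k$ in each $s_i$. By Newton's identities, there are complex numbers $\omega_1,\dots,\omega_d$ with $\sum_i\omega_i=1$ and $\sum_i\omega_i^j=0$ for $2\le j\le d$. Then $\sum_i\gamma(\omega_is)=sAe$. Substituting $s_i=\omega_is$ gives

$$\deg_{Ae}G_n\le dk\le d^2\deg_eG_n .$$

By irreducibility, the vectors $A_j\cdots A_1e$, with $0\le j<m$ and each $A_i$ a value of $D_bf$, contain a basis. The total degree in $\xi$ is at most the sum of the degrees along a basis. ∎

### B. A Uniform Lower Bound for Polynomials

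The controls may be arbitrarily large, so we need an estimate that is uniform in the point of evaluation.

**Lemma 3.** *Let $P$ be a vector-valued polynomial in $\xi\in\mathbb R^m$ and further variables. Suppose that $\deg_eP\ge k>0$ for all nonzero $e\in\mathbb R^m$. For a point $\mathbf p$ and $\eta\in\mathbb R^m$, let*

$$\mathcal N_{\mathbf p}(\eta)=\max_{j,\alpha}|\partial_\eta^j\partial^\alpha P(\mathbf p)|,$$

*where $\alpha$ is a multi-index in all the variables, and either $j\ge1$ or $\alpha$ involves $\xi$. Then there is $c>0$ such that, for all $\mathbf p$ and $\eta$,*

$$\mathcal N_{\mathbf p}(\eta)\ge c\,|\eta|^{k(2m)^{-m}}.$$

*Proof.* Some derivative in the maximum is a nonzero constant. So $\mathcal N_{\mathbf p}\ge c$, and only large $|\eta|$ matter. The definition and the binomial formula give

$$\mathcal N_{\mathbf p}(s\eta)\le\mathcal N_{\mathbf p}(\eta)\quad(0\le s\le1),\qquad \mathcal N_{\mathbf p}(\eta')\le K\mathcal N_{\mathbf p}(\eta)\quad(|\eta-\eta'|\le1). \tag{5}$$

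We prove by induction on $\dim E$ that, on each subspace $E\subseteq\mathbb R^m$, the bound holds with exponent $k(2m)^{-\dim E}$ and a constant depending on $E$. The case $E=0$ is trivial.

Let $n\ge k$ be the degree of $P$ along $E$, and take a component that attains it. Choose variables complementary to $E$. Among the terms of degree $n$ along $E$, pick a monomial of highest degree in the complementary variables, and apply the corresponding derivative. The result is $H$ plus terms of lower degree along $E$, where $H$ is a nonzero form of degree $n$ on $E$. Thus every derivative of $H$ of order $n$ equals a derivative of that component at $\mathbf p$, whatever $\mathbf p$ is.

Put $j=\lceil n/m\rceil$. Let $E'\subseteq E$ have the largest dimension among subspaces along which $H$ has degree at most $(j-1)\dim E'$. The zero subspace qualifies and $E$ does not. Put $J=(j-1)\dim E'+j$, so that $J\le mj$.

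Fix orthonormal bases of $E'$ and $E$. For each unit vector $e'\in E$ orthogonal to $E'$, maximality shows that $H$ has degree at least $J$ along $E'+\mathbb Re'$. Consider the derivatives of $H$ of order $n$ whose first $J$ directions are $e'$ or basis vectors of $E'$, and whose other directions are basis vectors of $E$. One of them is nonzero. By compactness, the largest has modulus at least $c$, uniformly in $e'$.

Now let $\eta=\rho e$, with $e\in E$ a unit vector and $\rho$ large. Write $e=e_0+\tau e'$, where $e_0\in E'$ and $\tau=\operatorname{dist}(e,E')$.

Suppose first that $\tau\ge\rho^{-1/(2m)}$. Substitute $e'=(e-e_0)/\tau$ in the derivative just found and expand. Terms with more than $(j-1)\dim E'$ directions in $E'$ vanish, so every remaining term contains $\partial_e^j$. Therefore $c\le K\tau^{-J}\max_\alpha|\partial_e^j\partial^\alpha P(\mathbf p)|$, and

$$\mathcal N_{\mathbf p}(\rho e)\ge c(\rho\tau^m)^j\ge c\rho^{j/2}\ge c\rho^{k/(2m)}.$$

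Suppose instead that $\tau<\rho^{-1/(2m)}$, and put $\rho'=\rho^{1/(2m)}$. Then $|\rho'e-\rho'e_0|\le1$, so (5) gives $\mathcal N_{\mathbf p}(\rho e)\ge c\,\mathcal N_{\mathbf p}(\rho'e_0)$. Since $|\rho'e_0|\ge\rho'-1$, the induction hypothesis for $E'$ finishes the proof. ∎

### C. Escape to Infinity

For the fixed block $b$, put $\kappa=(2m)^{-m-1}d^{-2m}$.

**Proposition 1.** *Let $\sigma>0$ and $1<\nu_0<\nu$. Suppose that $C_t\le K_0\nu_0^t$ for all $t$, and that for some $n$*

$$\kappa\,d_{n,b}\ge2\nu^n. \tag{6}$$

*Then there is $p_0>0$, depending neither on the policy nor on $x_0$, such that*

$$\mathbb P\Big(\liminf_{t\to\infty}(\log^+|x_t|)^{1/t}\ge\nu\Big)\ge p_0. \tag{7}$$

*Proof.* Condition on $x_0$. Let $L\ge1$, to be chosen below, and drive the system by $(Lw_0,w_1,w_2,\dots)$. All constants in Steps 1 and 2 are independent of $L$, $x_0$ and the policy.

Each sequence of channel symbols determines a sequence of controls. Applying these controls in open loop gives states $X_t$, which are polynomials of degree at most $d^t$ in the $Nt$ components of $w_0,\dots,w_{t-1}$. For each $t$, at most $2^{C_0+\dots+C_{t-1}}$ such polynomial maps arise. Let $\ell$ bound the total degrees of $G_1,\dots,G_n$ in all their variables.

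*Step 1: logarithmic derivatives.* Let $U$ be a polynomial of degree at most $k$ in one variable. If $|U'(s)|>\Gamma|U(s)|$, then $s$ lies within $k/\Gamma$ of a complex root of $U$. So the set of such real $s$ has measure at most $2k^2/\Gamma$. Each noise component has a bounded conditional density given all the others.

Put $\Gamma_t=2^{K_1\nu_0^t}$ with $K_1$ large. A union bound gives an event $\mathcal G$ of probability at least $1/2$ on which

$$|\partial_sU|\le\Gamma_t|U| \tag{8}$$

for every $t\ge1$, every symbol sequence, every noise component $s$, and every component $U$ of a derivative of $X_t$ of order $0,\dots,\ell$.

*Step 2: growth of the derivative.* Work on $\mathcal G$ and fix a symbol sequence. Call the components of $w_0^b,w_1^b,\dots$ the *inner variables*. Let $a_t$ be the maximum of $|\partial_sX_t^b|$ over inner variables $s$. Then $a_1=L\sigma$. By (8), $a_t\le\Gamma_t|X_t|$. Also by (8), each derivative of $X_t^b$ of order $j\le\ell$ that involves an inner variable has norm at most $\Gamma_t^{j-1}a_t$.

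We claim that, whenever $a_t\ge1$ and $1\le i\le n$,

$$\log a_{t+i}\ge\kappa\,d_{i,b}\log a_t-K_2\nu_0^t. \tag{9}$$

Put $P=G_i$ and $\Gamma=\Gamma_{t+i}$. Then $X^b_{t+i}=P(\mathbf p)$, where

$$\mathbf p=(X_t^b;\ X_t^{<b},\ u_t+\sigma w_t,\dots,u_{t+i-1}+\sigma w_{t+i-1}).$$

The variables $w_{t-1},\dots,w_{t+i-1}$ translate the coordinates of $\mathbf p$, with factor $\sigma$ or $L\sigma$. Hence $(\partial^\alpha P)(\mathbf p)$ is a derivative of $X^b_{t+i}$ times a constant bounded uniformly in $L$. Derivatives in $\xi$ correspond to inner variables.

Let $s$ attain the maximum in $a_t$, and write $\partial_sX_t^b=a_te$. Among the coordinates of $\mathbf p$, only $X_t^b$ depends on $s$. Put $\beta_j=\max_\alpha|\partial_e^j\partial^\alpha P(\mathbf p)|$, where $\alpha$ must involve $\xi$ if $j=0$. Only terms with $j+|\alpha|\le\ell$ can be nonzero. For these, the preceding observations give

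$$\beta_0\le K\Gamma^\ell a_{t+i},\qquad \big|\partial_s^j[(\partial^\alpha P)(\mathbf p)]\big|\le K\Gamma^\ell a_{t+i}\quad(j\ge1).$$

Expand the last derivative by Faà di Bruno's formula, as a sum over partitions of $\{1,\dots,j\}$. The partition into singletons contributes $a_t^j\partial_e^j\partial^\alpha P(\mathbf p)$. A partition with $j-k$ parts contributes a derivative of $\partial^\alpha P$ in $j-k$ directions. The norms of these directions have product at most $\Gamma^ka_t^{j-k}$, and at least $j-2k$ of the directions equal $a_te$. Therefore

$$a_t^j\beta_j\le K\Gamma^\ell\Big(a_{t+i}+\sum_{k=1}^{j-1}a_t^{j-k}\beta_{(j-2k)^+}\Big).$$

Put $\rho=\sqrt{a_t}\ge1$ and divide by $\rho^j$. This gives

$$\rho^j\beta_j\le K\Gamma^\ell\Big(a_{t+i}+\max_{j'<j}\rho^{j'}\beta_{j'}\Big).$$

By induction on $j\le\ell$, we get $\mathcal N_{\mathbf p}(\rho e)=\max_j\rho^j\beta_j\le K\Gamma^Ka_{t+i}$. On the other hand, Lemmas 2 and 3 give $\mathcal N_{\mathbf p}(\rho e)\ge c\,a_t^{\kappa d_{i,b}}$. This proves (9).

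*Step 3: iteration.* Choose $L$ with $\log(L\sigma)\ge K_2\nu$. By (6) and (9) with $i=n$, we have $\log a_t\ge K_2\nu^t$ for $t=1,1+n,1+2n,\dots$. By (9) with $i<n$, we then have $\log a_t\ge c\nu^t$ for all large $t$. Since $a_t\le\Gamma_t|X_t|$, it follows that $\liminf(\log^+|X_t|)^{1/t}\ge\nu$.

On $\mathcal G$ this holds for every symbol sequence, and hence for the one produced in closed loop. Finally, the laws of $(Lw_0,w_1,\dots)$ and $(w_0,w_1,\dots)$ are equivalent. So there is $p_0>0$ such that every set of probability at least $1/2$ under the first law has probability at least $p_0$ under the second. ∎

### D. Zero Algebraic Entropy Gives a Splitting

**Proposition 2.** *Suppose $\lambda=1$. After a linear change of coordinates within each block $b$, there is a polynomial map $\phi_b$ whose $i$-th component is $\xi_i$ plus a polynomial in $\xi_1,\dots,\xi_{i-1}$, and which conjugates every translation and every $g_y$ to an affine map. In particular, $\phi=(\phi_1,\dots,\phi_r)$ splits $f$.*

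*Proof.* The sequence $d_{n,b}$ is bounded. Otherwise (6) would hold for some $n$ with $\nu=2^{1/n}$, and Proposition 1 with zero control would contradict Lemma 1(c).

Let $W$ be spanned by the constants and the components of all finite compositions of translations and maps $g_y$. Each such composition has the form $\xi\mapsto G_n(\xi+\xi_0;y,v)$, because the inputs $v$ can steer the earlier blocks arbitrarily. So $W$ is finite-dimensional. It is invariant under precomposition with translations and with the $g_y$.

Let $W_1\subseteq W$ be minimal among invariant subspaces that properly contain the constants. Choose a basis $1,\varphi_1,\dots,\varphi_k$ of $W_1$ adapted to the filtration by degree, and put $\varphi=(\varphi_1,\dots,\varphi_k)$. If $g$ is a translation or a map $g_y$, there is a unique affine map $\hat g$ of $\mathbb R^k$ with

$$\varphi\circ g=\hat g\circ\varphi. \tag{10}$$

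The map $\hat g$ is invertible if $\det Dg\not\equiv0$. This covers all translations and a dense set of $y$.

Let $\mathbf G$ be the Zariski closure of the group generated by these invertible maps. It preserves the Zariski closure $X$ of $\varphi(\mathbb R^m)$. It also acts on $W_1$, viewed as the space of affine functions on $\mathbb R^k$. By minimality of $W_1$ and continuity in $y$, it acts irreducibly on $W_1/\mathbb R$. Equivalently, its linear parts act irreducibly on $\mathbb R^k$.

Every nonzero translation-invariant subspace of $W_1$ is closed under differentiation, so it contains the constants. The action on $W_1$ is therefore not completely reducible. By Mostow's theorem [22], a real algebraic group of linear maps that is not completely reducible has a nontrivial normal subgroup $\mathbf U$ of unipotent maps.

By Kolchin's theorem, the linear parts of $\mathbf U$ have a nonzero common fixed vector. Their fixed space is invariant under the linear parts of $\mathbf G$, so it is all of $\mathbb R^k$. Thus $\mathbf U$ consists of translations. The translations in $\mathbf G$ form a Zariski closed subgroup of $\mathbb R^k$, hence a subspace. This subspace is nonzero and invariant, so it is $\mathbb R^k$. Consequently $X=\mathbb R^k$. The $\varphi_i$ are thus algebraically independent, and $D\varphi$ has rank $k$ somewhere.

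Differentiating (10) for the translation by $\xi$ gives $D\varphi(\xi)=L(\xi)D\varphi(0)$, where $L(\xi)$ is lower triangular with unit diagonal by the choice of basis. So $\ker D\varphi(\xi)$ is a proper subspace that does not depend on $\xi$. Differentiating (10) for $g_y$ shows that it is invariant under all $Dg_y(\xi)$. It is therefore zero, and $k=m$.

Change coordinates linearly so that $D\varphi(0)=I$. Then $D\varphi(\xi)=L(\xi)$, and $\phi_b=\varphi$ has the stated form. ∎

We record two consequences of this form. First, $\det D\phi_b=1$. Second, the last basis vector $e_b$ of block $b$ satisfies

$$\phi_b(\xi+se_b)=\phi_b(\xi)+se_b. \tag{11}$$

By Lemma 1(b), these coordinates are available whenever $f$ splits.

### E. Proof of Theorem 2(a)

Put $\Pi_{t,n}=\prod_b\mathsf S\big(D_bf(x_{t+n-1})\cdots D_bf(x_t)\big)$. We claim that, for $t,n\ge1$ and $R>0$,

$$\mathbb E\big[\Pi_{t,n}\,\mathbf 1\{|x_t|\le R,\ |x_{t+n}|\le R\}\big]\le K_R\,2^{(t+n)C}. \tag{12}$$

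There are at most $2^{(t+n)C}$ control sequences, so it suffices to bound the expectation by $K_R$ for each of them in open loop. In open loop, $x_t$ has a bounded density and is independent of $w_t,w_{t+1},\dots$. We condition on these noise values.

In the coordinates $z=\phi(x)$, block $b$ of the map $z_t\mapsto z_{t+n}$ is $L_b(z^{<b})z^b+\psi_b(z^{<b})$. On the event in (12), both $z_t$ and $z_{t+n}$ lie in a ball of some radius $R'$. Moreover $\Pi_{t,n}\le K_R\prod_b\mathsf S(L_b)$, because $D\phi$ and its inverse are bounded at both endpoints.

For fixed $z^{<b}$, the singular value decomposition shows that

$$\{z^b:\ |z^b|\le R',\ |L_bz^b+\psi_b|\le R'\}$$

has volume at most $K_R/\mathsf S(L_b)$. Integrating over $z^r,z^{r-1},\dots,z^1$, in this order, proves (12).

Since $\mathsf S\ge\mathsf M$ and $\mathsf M$ is multiplicative over diagonal blocks, $\Pi_{t,n}\ge2^{nh(f)}$. If $C<h(f)$, then (12) shows that $\mathbb P(|x_1|\le R,\ |x_{n+1}|\le R)$ is summable in $n$ for every $R$. The Borel–Cantelli lemma finishes the proof. ∎

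**Remark 4.** By (12) and Borel–Cantelli, almost surely $\limsup\frac1n\log\Pi_{t,n}\le C$ for every $t\ge1$, along the returns to any ball.

Suppose the loop is AMS ergodic and $\int\log^+|x|\,dQ<\infty$. Then $Q$-almost every path returns infinitely often to some ball, and $\frac1n\log\Pi_{0,n}$ tends to the sum of the positive Lyapunov exponents of the diagonal blocks. The paths with infinitely many shifts of this kind form an invariant set, which therefore has full $\mu$-measure. So that sum is at most $C$. This contains the bound of [1] for every union of blocks.

For the second map of Example 1, $\Pi_{t,n}\ge\prod_{j=t}^{t+n-1}(1+y_j^2)$. Under any policy, the noise forces $|y_j|\ge c\sigma$ at least half of the time asymptotically. The capacity needed thus tends to infinity with $\sigma$, so Theorem 2(b) cannot hold at all noise levels.

### F. Zooming Policies

A *zooming policy* works in epochs of fixed length $T$. It uses a base $\Lambda\ge2$, an integer $p\ge1$, and scales $\Delta^b\in\{1,\Lambda,\Lambda^2,\dots\}$, initially 1. It also uses continuous signals $\zeta^b(x)$ such that $f$ is bounded on $\{x:|\zeta^b(x)|\le1\text{ for all }b\}$.

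At the start of an epoch, block $b$ is *in range* if $|\zeta^b|\le\Delta^b$, and it *overflows* otherwise. The coder sends a message from a fixed finite set. The message is a fixed Borel function of $(x,\Delta)$ and reveals which blocks are in range. The controls of the epoch are fixed causal functions of the message and $\Delta$.

Marking values at the start of the next epoch by $+$, we update the scales by

$$\Delta^b_+=\max(1,\Delta^b/\Lambda)\quad\text{in range},\qquad \Delta^b_+=\Lambda^{p+1}\Delta^b\quad\text{on overflow}.$$

Given $\bar\sigma>0$, let $\Theta_b$ be the least element of $\{1,\Lambda,\Lambda^2,\dots\}$ that is at least $\bar\sigma|w_t|$ for all $t$ in the epoch, and at least $|\zeta^{b'}|$ and $\Delta^{b'}$ for all $b'<b$.

**Lemma 4.** *There is $\bar\sigma_0>0$, depending only on $p$, $r$, $T$ and the law of $w_t$, with the following property. Suppose that for some $\bar\sigma\le\bar\sigma_0$ a zooming policy satisfies, for every block,*

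$$|\zeta^b_+|\le\Theta_b^p\,\Delta^b/\Lambda\quad\text{in range},\qquad|\zeta^b_+|\le(\Lambda\Theta_b)^p|\zeta^b|\quad\text{on overflow}. \tag{13}$$

*Then $(x_t)$ is AMS ergodic.*

*Proof.* Define the nonnegative integers

$$V^b=\log_\Lambda\Delta^b+(p+2)\big\lceil\log_\Lambda^+(|\zeta^b|/\Delta^b)\big\rceil.$$

In both cases of (13), $V^b_+\le(V^b-1)^++p(p+2)\log_\Lambda\Theta_b$. Let $\chi_k=\lceil\log^+(\bar\sigma\max_t|w_t|)\rceil$, with the maximum taken over epoch $k$. These variables are i.i.d., and

$$V^b_{k+1}\le(V_k^b-1)^++p(p+2)\Big(\chi_k+\sum_{b'<b}V_k^{b'}\Big). \tag{14}$$

The right side is monotone in $V_k$. So $V\le\bar V$, where $\bar V$ solves (14) with equality from the same initial value. We regard $\bar V^b$ as a queue with unit service.

We claim that, for small $\bar\sigma$, the vector $(\bar V^1,\dots,\bar V^b)$ reaches zero almost surely from every state, and that its return time $\tau_b$ from zero has finite moments of all orders. We argue by induction on $b$, starting with $\tau_0=1$.

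The returns of the first $b$ queues to zero divide time into i.i.d. cycles. By (14), the total input $I$ to queue $b+1$ during one cycle satisfies

$$I\le K\tau_b^{\,b}\sum_{k<\tau_b}\chi_k.$$

This bound has all moments, by Hölder's inequality, and it decreases to zero almost surely as $\bar\sigma\downarrow0$. Hence $\mathbb EI\le1/2$ for small $\bar\sigma$.

Over one cycle, queue $b+1$ moves from a value $V$ to at most $(V-1)^++I$. By the law of large numbers, it is empty at the end of some cycle. Starting from zero, more than $j$ cycles are needed only if $I_1+\dots+I_j\ge j$. Since $I$ has all moments, the probability of this decays faster than any power of $j$. Hölder's inequality now gives all moments of $\tau_{b+1}$, which proves the claim.

The pairs $Z_k=(x_{kT},\Delta_k)$ form a time-homogeneous Markov chain. By the claim, it reaches $S=\{V=0\}$ almost surely from every state, and its expected return time to $S$ is bounded on $S$.

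From $S$, all scales remain 1 for the next epoch. If the first $T-1$ noise values of the epoch have norm at most 1, the next state is a bounded vector plus an independent nondegenerate Gaussian. So the transition laws from $S$ have a common nonzero minorant, that is, $S$ is small.

A chain with such a set is positive Harris recurrent. Its Cesàro-averaged laws converge in total variation to the invariant law, and its bounded harmonic functions are constant [23, Chs. 9, 10, 13, 17].

Let $\mu_Z$ be the law of the state sequence started from $Z$. The identity $\mu(\theta^{-kT-i}A)=\mathbb E\,\mu_{Z_k}(\theta^{-i}A)$, for $0\le i<T$, shows that $(x_t)$ is AMS. If $A$ is shift-invariant, then $Z\mapsto\mu_Z(A)$ is harmonic, hence constant. By Lévy's zero–one law the constant is 0 or 1. Thus $Q$ is ergodic. ∎

### G. Proof of Theorem 2(b)–(d)

For (b), use the coordinates of Proposition 2. For (c), refine the given cascade to irreducible blocks, whose diagonal matrices remain constant. In that case take $\phi_b$ to be the identity and $e_b$ any nonzero vector. The formula for $h(f)$ in (c) follows from triangularity. We treat (b) and (c) together.

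*Step 1: a controllable periodic orbit.* For a tuple $\bar x=(\bar x_0,\dots,\bar x_{n-1})$, put $A_t^b=D_bf(\bar x_t)$ and

$$\Phi_b(\bar x)=A^b_{n-1}\cdots A^b_0,\qquad \mathcal R_b(\bar x)=\operatorname{span}\{A^b_{n-1}\cdots A^b_{t+1}e_b:\ 0\le t<n\}.$$

Among tuples of any length consisting of points where $\det Df\ne0$, let $\bar x$ maximize $\dim\mathcal R_b$. Prefixing another such tuple $\bar x'$ produces the space $\mathcal R_b(\bar x)+\Phi_b(\bar x)\mathcal R_b(\bar x')$. So $\Phi_b(\bar x)\mathcal R_b(\bar x')\subseteq\mathcal R_b(\bar x)$. By irreducibility, the spaces $\mathcal R_b(\bar x')$ together span the block. Since $\Phi_b(\bar x)$ is invertible, $\mathcal R_b(\bar x)$ is the whole block.

Concatenating these tuples and adding further such points, we obtain for each large $n$ a tuple for which every $\mathcal R_b$ is full. The tuples with this property form a nonempty Zariski open set, which is dense.

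Since $C>h(f)$, some tuple satisfies $\prod_b\mathsf M(\Phi_b)<2^{nC}$. Repetition and small perturbation preserve this inequality. So we may fix a tuple that satisfies it and has every $\mathcal R_b$ full. Extend the tuple periodically.

*Step 2: scaling.* Let $0<\epsilon\le1$. In case (b), put $\delta_b=\epsilon^{r-b}$ for $0\le b\le r$. In case (c), put $\delta_0=1/\epsilon$ and $\delta_b=\delta_{b-1}^d/\epsilon$. With scalar inputs $\upsilon_t^b$, set

$$\bar\sigma=\frac{\sigma}{\delta_0},\qquad\zeta_t^b=\frac{\phi_b(x_t^b)-\phi_b(\bar x_t^b)}{\delta_b},\qquad u_t^b=\bar x^b_{t+1}-f^b(\bar x_t)+\delta_b\upsilon_t^be_b.$$

Let $\hat A_t^b=D\phi_b(\bar x^b_{t+1})A_t^bD\phi_b(\bar x^b_t)^{-1}$. Proposition 2 and (11) give

$$\zeta^b_{t+1}=\hat A^b_t\zeta^b_t+\upsilon^b_te_b+E^b_t\zeta^b_t+\psi^b_t/\delta_b.$$

Here $E_t^b$ and $\psi_t^b$ are polynomials in $\sigma w_t$ and the $\delta_{b'}\zeta_t^{b'}$ with $b'<b$. They vanish at the origin and depend periodically on $t$. In case (c), $E_t^b=0$ and $\psi_t^b$ has degree at most $d$. With either choice of the $\delta_b$,

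$$|\zeta^b_{t+1}-\hat A^b_t\zeta^b_t-\upsilon^b_te_b|\le K\epsilon\,\big(1+\bar\sigma|w_t|+|\zeta_t^{<b}|\big)^K(1+|\zeta_t^b|), \tag{15}$$

where $K$ is independent of $\epsilon$ and $\sigma$.

Call $\zeta^b_{t+1}=\hat A^b_t\zeta^b_t+\upsilon^b_te_b$ the *linear model*. Since $D\phi_b\,e_b=e_b$, Step 1 shows that it is controllable over one period. Its period map $\hat\Phi_b$ is conjugate to $\Phi_b$.

*Step 3: the policy.* Take $\Lambda=2$ and $T=(l+1)n$. The image of the unit ball under $\hat\Phi_b^{l+1}$ has a $\frac14$-net with at most $K\mathsf S(\hat\Phi_b^{l+1})$ points. For each block, the coder reports either an overflow or the net point nearest to $\hat\Phi_b^{l+1}\zeta^b/\Delta^b$. By Step 1, we can fix $l$ so large that there are at most $2^{lnC}$ messages.

The message is sent during the first $ln$ steps, with $\upsilon=0$. During the last $n$ steps, a block in range receives inputs whose effect in the linear model is $-\Delta^b$ times the net point. These inputs have size at most $K\Delta^b$. An overflowing block keeps $\upsilon^b=0$.

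Iterate (15) over the epoch and use induction on $b$. Throughout the epoch,

$$|\zeta_t^b|\le K\Theta_b^K\max(|\zeta^b|,\Delta^b).$$

At the end of the epoch, the deviation from the linear model is at most $K\epsilon\Theta_b^K\max(|\zeta^b|,\Delta^b)$. These constants do not depend on $\epsilon$, $\sigma$ or $p$.

For a block in range, the linear model ends with norm at most $\Delta^b/4$. So (13) holds for a fixed integer $p\ge K$ and every $\epsilon\le1/(4K)$. In case (b), fix such an $\epsilon$ and apply Lemma 4 for $\sigma\le\delta_0\bar\sigma_0$. In case (c), $\bar\sigma=\epsilon\sigma$, so Lemma 4 applies to any given $\sigma$ once $\epsilon$ is small enough.

*Part (d).* Use the given linear coordinates, in which $|f^b(x)|\le K(1+|x^{<b}|)^d(1+|x^b|)$. Take $T=1$, a large $\Lambda$, $\bar\sigma=\sigma/\Lambda$ and $\zeta^b=\Lambda^{-d-3}f^b(x)$.

For a block in range, quantize $\zeta^b/\Delta^b$ with a $\Lambda^{-d-3}$-net of the unit ball and subtract the resulting estimate of $f^b(x)$. On overflow, put $u^b=0$. Then

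$$|x^b_+|\le\Delta^b+\Lambda\Theta_b\quad\text{in range},\qquad|x^b_+|\le\Lambda^{d+3}|\zeta^b|+\Lambda\Theta_b\quad\text{on overflow}.$$

An overflow of a block $b'<b$ forces $\Theta_b\ge\Lambda$. So in all cases $|x_+^{b'}|\le2\Lambda\Theta_b^{d+4}$, and

$$|\zeta^b_+|\le K\Lambda^{-3}\,\Theta_b^{d(d+4)}(1+|x^b_+|).$$

For all large $\Lambda$, this gives (13) with $p=d(d+4)+1$. Since $p$ does not depend on $\Lambda$, we can also arrange $\bar\sigma\le\bar\sigma_0$. Lemma 4 applies. ∎

### H. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Lemma 1(b) and Proposition 2 show that (b) and (c) are equivalent. Since $h(f)<\infty$, Theorem 2(b) shows that (c) implies (a). It remains to prove (4) when $\lambda>1$, since (4) rules out (a).

Choose $b$ with $\lambda_b=\lambda$, and let $1<\nu<\lambda$. Since $d_{n,b}\ge\lambda^n$, condition (6) holds for large $n$. Given the history up to time $t$, the future is again a system (1) under a policy with the same alphabet. The event in (7) is shift-invariant, so its conditional probability is at least $p_0$ for every $t$. By Lévy's zero–one law it has probability one. Letting $\nu\uparrow\lambda$ gives (4). ∎

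*Proof of Theorem 3.* By Theorem 1, $\lambda>1$. If $\limsup C_t^{1/t}<\lambda$, then Proposition 1 applies with suitable $\nu_0<\nu<\lambda$. The state then diverges with positive probability and is not AMS.

Now suppose $\liminf C_t^{1/t}>\lambda$, and put $R_t=|\mathcal M_t|^{1/(3N)}$. For large $t$, the ball of radius $R_t$ has a $1/R_t$-net with at most $(3R_t^2)^N<|\mathcal M_t|$ points. If $|f(x_t)|\le R_t$, the coder sends the net point nearest to $f(x_t)$ and the controller subtracts it. Otherwise the coder reports an overflow and $u_t=0$. For the finitely many earlier times, put $u_t=0$.

By Lemma 1(c), overflows almost surely do not persist forever. After a step without overflow, $|x_{t+1}|\le1+\sigma|w_t|$. For large $t$ we have $|w_t|\le t$, so the next step has no overflow either. Thus almost surely there are finitely many overflows.

Consequently $x_{t+1}=\sigma w_t+\epsilon_t$ for all large $t$, where $\epsilon_t$ is the quantization error, set to zero on overflow. It is independent of $w_t,w_{t+1},\dots$ and satisfies $|\epsilon_t|\le1/R_t$. Given the past, the law of $\sigma w_t+\epsilon_t$ is within $K/R_t$ of that of $\sigma w_t$ in total variation. These errors are summable. So the shifted laws of $(x_t)$ converge in total variation to an i.i.d. Gaussian law, and the process is AMS ergodic. ∎

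## V. CONCLUSIONS

For fully actuated polynomial systems with $\det Df\not\equiv0$ and nondegenerate Gaussian noise, ergodic stabilization over a finite alphabet requires a splitting into blocks that are affine in their own variables. When such a splitting exists, $h(f)$ is the critical capacity in the small-noise limit. When it does not, the number of bits per step must grow exponentially, and the algebraic entropy is the critical exponent.

Three questions remain open. First, at a fixed noise level we have determined the critical capacity of a system that splits only in the setting of Theorem 2(c). Remark 4 shows that in general it depends on $\sigma$. Second, for maps that split only in nonlinear coordinates, such as $f_2$ in Example 2, we have proved that a finite capacity suffices only for small noise. Third, our constructions assume full actuation, and the escape argument uses noise in every coordinate. It would be interesting to find the corresponding dichotomy when the control or the noise acts in fewer directions.
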